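# Median subadditivity of historical value at risk under Gaussian sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how often historical value at risk (VaR) can violate subadditivity on Gaussian data, for which the true VaR is subadditive. For the $k$th worst of $n\ge 4k-1$ independent scenarios, the answer is at most half of the time, whatever the number of positions and their covariance matrix. For $k\ge2$ the worst-case probability exceeds $(k-1)/(2k-1)$. The upper bound extends to $L$-estimators with symmetric unimodal weights on fewer than half of the scenarios, counted from the worst. It fails for the interpolated 1% VaR with weights 0.49 and 0.51 on 250 scenarios. It also fails for some elliptical laws, once $k$ and then $n$ are large. At a fixed level below one half, Gaussian violations become rare, uniformly in the number of positions, when the true relative diversification benefit is of larger order than $n^{-2/3}$. This order is sharp.

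## 1. Introduction

Value at risk lacks the subadditivity that Artzner et al. (1999) require of a coherent risk measure. A standard reply is that VaR is subadditive for elliptical distributions, and in particular for Gaussian ones (Embrechts et al., 2002). However, the figure an institution reports is an estimate, typically an order statistic of historical profits and losses (P&Ls).

Aichele et al. (2025) impose the coherence axioms on the estimator itself. They show that a weighted average of order statistics is a *coherent risk estimator* (CRE) exactly when its weights decrease away from the worst scenario. Historical VaR is therefore not a CRE, and their simulations show that this matters even for Gaussian data. With 250 scenarios, level 1% and two positions with correlation 0.9, subadditivity fails in more than 20% of the samples.

In this paper we ask how large this probability can be. Could a suitable covariance matrix, or a split into many trading desks, make historical VaR penalize diversification most of the time? Or does some form of the population theorem hold in finite samples?

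Our main result, Theorem 3.4, shows that the population theorem survives *in the median*. Let $G$ be the sum of the desks' estimates minus the estimate for their total. For the $k$th worst of $n\ge4k-1$ i.i.d. Gaussian scenarios,
$$
\mathbb P(G<-x)\le \mathbb P(G>x),\qquad x\ge0 .
$$
If no desk is negatively correlated with the total, $n\ge 2k-1$ is enough. The theorem also covers range VaR and other symmetric weighting schemes, as well as a class of non-Gaussian factor models. Its proof couples the tail of a symmetric log-concave sample with a configuration that is invariant under reflection.

Three further results mark the limits of this bound.

- It is nearly attained. For $k\ge2$, the worst Gaussian violation probability exceeds $(k-1)/(2k-1)$. For the estimator simulated by Aichele et al. (2025), it lies between 40% and 50% (Corollary 4.3).
- It depends on the weights and on the law. It holds for the average of the second and third worst of 250 scenarios, but fails for the interpolation weights 0.49 and 0.51 (Example 4.4). Unlike the population theorem, it does not extend to all elliptical laws (Theorem 4.5).
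- At a fixed level below one half, violations can persist in large Gaussian samples only if the true relative diversification benefit is $O(n^{-2/3})$. In this range, two desks suffice to approach probability $1/2$ (Theorem 5.1).

We now relate these results to earlier work.

(A) The literature on subadditivity of VaR mostly concerns the population quantile. Recent contributions include Chen et al. (2026) and Gach and Hochgerner (2026). The irregular dependence of the sample VaR on portfolio weights was discussed by Gaivoronski and Pflug (2005). Closest to our question are Daníelsson et al. (2013) and Aichele et al. (2025), who estimate violation frequencies by simulation. The latter also prove that the probability is positive under full support. We know of no earlier upper bound that is uniform over covariance matrices.

(B) Later work on CREs treats compatibility across sample sizes (Kania, 2026) and overlapping scenarios (Aichele et al., 2026). It concerns estimators that are subadditive on every sample. We study estimators outside this class, including the range VaR that Cont et al. (2010) proposed for its robustness.

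(C) Several of our tools are classical. The one-step comparison in Lemma 3.3 is a form of the monotonicity property of Efron (1965). The comparison of normal and exponential spacings follows van Zwet (1964) and Barlow and Proschan (1966). Section 5 uses the representation of Bahadur (1966), and its scaling is that of cube root asymptotics (Kim and Pollard, 1990).

Section 2 fixes notation. Section 3 proves the upper bound, and Section 4 gives lower bounds and counterexamples. Section 5 treats large samples, and Section 6 concludes.

## 2. Preliminaries

For $\mathbf x\in\mathbb R^n$, write $x_{1:n}\le\dots\le x_{n:n}$ and $x_{[1]}\ge\dots\ge x_{[n]}$ for its increasing and decreasing rearrangements. Weights $a_i\ge0$ with sum one define the $L$-estimator
$$
\hat\rho^{\,a}_n(\mathbf x):=-\sum_{i=1}^n a_i x_{i:n}.
$$
*Historical VaR* is the estimator $-x_{k:n}$. At level $\alpha$ one takes $k=\lfloor\alpha n\rfloor+1$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\bar\Phi:=1-\Phi$.

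In proofs we work with losses $\mathbf y=-\mathbf x$, so that the estimator equals $L_a(\mathbf y):=\sum_i a_iy_{[i]}$. With $a_{n+1}:=0$,
$$
L_a=\sum_{i=1}^n(a_i-a_{i+1})S_i,\qquad S_i(\mathbf y):=y_{[1]}+\dots+y_{[i]}. \tag{2.1}
$$
Each $S_i$ is subadditive, and $S_n$ is additive. Non-increasing weights therefore give a subadditive estimator, and only they do (Aichele et al., 2025, Theorem 4.10).

**Definition 2.1** (Diversification benefit and violation probability). Take $n$ i.i.d. copies, called scenarios, of the P&L vector $(X^1,\dots,X^d)$ of $d$ desks. Let $\mathbf X^j\in\mathbb R^n$ be the sample of desk $j$. The *estimated diversification benefit* is
$$
G:=\sum_{j=1}^d\hat\rho^{\,a}_n(\mathbf X^j)-\hat\rho^{\,a}_n\Big(\sum_{j=1}^d\mathbf X^j\Big).
$$
A *violation* is the event $\{G<0\}$. We write $\Pi_n(a)$ for the supremum of $\mathbb P(G<0)$ over all $d\ge2$ and all Gaussian laws on $\mathbb R^d$.

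Adding constants to the desks does not change $G$.

**Definition 2.2** (Symmetric factor law). The vector $(X^1,\dots,X^d)$ has a *symmetric factor law* if
$$
X^j=\mu_j+\beta_jW+Y^j,\qquad \sum_j\beta_j=1,\qquad \sum_jY^j=0,
$$
where $W$ has an even log-concave density, and $Y=(Y^1,\dots,Y^d)$ is independent of $W$ and has the same law as $-Y$. Desk $j$ is a *hedge* if $\beta_j<0$.

Every Gaussian law with a non-constant total is of this form. One takes the centered total as $W$ and puts $\beta_j=\operatorname{Cov}(X^j,W)/\operatorname{Var}W$. In general, $Y$ need not have any moments.

We use the following standard facts.

(P1) Products and convolutions of integrable log-concave functions are log-concave (Prékopa, 1973). A log-concave $p$ satisfies $p(y+s)p(y'+s')\le p(y+s')p(y'+s)$ for $y\ge y'$ and $s\ge s'$.

(P2) Consider an i.i.d. sample with a density, and condition on a nonempty block of consecutive order statistics. The observations above and below the block are then independent ordered samples from the corresponding truncated laws. For a standard exponential sample, the spacings $E_{[i]}-E_{[i+1]}$ are independent and exponential with rates $i=1,\dots,n-1$ (David and Nagaraja, 2003, Chapter 2).

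## 3. Subadditivity in the median

We first describe the weights covered by the upper bound.

**Definition 3.1** (Tail window). A vector $b\in[0,\infty)^n$ is a *tail window of length* $m\le n$ if $b_i=0$ for $i>m$, and
$$
b_i=b_{m+1-i}\quad(i\le m),\qquad b_1\le b_2\le\dots\le b_{\lceil m/2\rceil}.
$$

**Example 3.2** (VaR estimators given by tail windows). The $k$th worst loss is the median of the $2k-1$ worst losses. Its weights thus form a tail window of length $2k-1$. The average of the losses with ranks $k,\dots,l$ is the historical range VaR, and its weights form a tail window of length $k+l-1$. The case $l=k+1$ is the midpoint of two consecutive order statistics. $\square$

The *mirror image* of $\mathbf w\in\mathbb R^m$ is $\mathbf w^*:=(-w_m,\dots,-w_1)$. We call $\mathbf D\in\mathbb R^m$ a *valley* if
$$
D_i=D_{m+1-i}\quad(i\le m),\qquad D_1\ge D_2\ge\dots\ge D_{\lceil m/2\rceil}.
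$$
The next lemma expresses the right skewness of a tail sample in the form that we need.

**Lemma 3.3** (Mirror coupling). *Let $f$ be an even log-concave density, and let $u\in[-\infty,\infty)$ satisfy $\int_u^\infty f>0$. Let $\mathbf W=(W_1>\dots>W_m)$ be an ordered i.i.d. sample from $f$ conditioned on $(u,\infty)$. Then $\mathbf W$ can be coupled with a decreasing random vector $\mathbf V$ such that $\mathbf V^*$ has the law of $\mathbf V$, and $\mathbf W-\mathbf V$ is a valley.*

*Proof.* Put $h=\lceil m/2\rceil$. Pair the observations from the outside in, and record their midpoints and half-distances:
$$
C_i:=\tfrac12(W_i+W_{m+1-i}),\qquad M_i:=\tfrac12(W_i-W_{m+1-i}),\qquad i\le h .
$$
If $m$ is odd, then $M_h=0$. Throughout the proof we condition on $M=(M_1,\dots,M_h)$.

Let $\ell_i:=M_i-M_{i+1}>0$ for $i<h$. The two inequalities $W_i>W_{i+1}$ and $W_{m-i}>W_{m+1-i}$ together say that $|C_i-C_{i+1}|<\ell_i$. Put $f_i(x):=f(x+M_i)f(x-M_i)$, except that $f_h:=f$ when $m$ is odd. Every $f_i$ is even and log-concave. The change of variables is linear, so the conditional density of $C=(C_1,\dots,C_h)$ is proportional to
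$$
\mathbf 1_{\{c_1>u+M_1\}}\;\prod_{i\le h}f_i(c_i)\prod_{i<h}\mathbf 1_{\{|c_i-c_{i+1}|<\ell_i\}}. \tag{3.1}
$$
Let $C'$ have density proportional to (3.1) with the first indicator removed. Then $-C'$ has the law of $C'$.

Define
$$
p_h:=f_h,\qquad p_i(y):=f_i(y)\int_{y-\ell_i}^{y+\ell_i}p_{i+1}(x)\,dx\quad(i<h).
$$
These functions are log-concave by (P1). Both $C$ and $C'$ are Markov chains, and they have the same transitions. From the value $y$ at step $i$, the next value has density proportional to $p_{i+1}$ on $(y-\ell_i,y+\ell_i)$. Let $T_i(y,v)$ be the $v$-quantile of this law.

We claim that, wherever the transitions are defined,
$$
0\le T_i(y,v)-T_i(y',v)\le y-y',\qquad y\ge y'. \tag{3.2}
$$
The first inequality holds because the conditioning interval moves to the right. For the second, $T_i(y,v)-y$ is the $v$-quantile of the density proportional to $s\mapsto p_{i+1}(y+s)$ on $(-\ell_i,\ell_i)$. By (P1), this density decreases with $y$ in the likelihood ratio order. Its quantiles therefore decrease as well.

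The law of $C_1$ is the law of $C_1'$ conditioned on an upper half-line. Hence we may couple them so that $C_1\ge C_1'$. We then run both chains through the maps $T_i$, using the same independent uniform variables. By (3.2),
$$
C_1-C_1'\ \ge\ C_2-C_2'\ \ge\ \dots\ \ge\ C_h-C_h'\ \ge\ 0 .
$$
Set $V_i:=C_i'+M_i$ and $V_{m+1-i}:=C_i'-M_i$. Then $\mathbf V$ is decreasing and $\mathbf W-\mathbf V$ is a valley. Replacing $C'$ by $-C'$ replaces $\mathbf V$ by $\mathbf V^*$, which proves the symmetry. $\square$

We can now prove the main result.

**Theorem 3.4** (Subadditivity in the median). *Let $a=b+b'$, where $b$ is a tail window of length $m$ and $b_1'\ge\dots\ge b_n'\ge0$. Let the scenarios be i.i.d. with a Gaussian law or a symmetric factor law. Assume that $n\ge2m+1$ or that no desk is a hedge. Then*
$$
\mathbb P(G<-x)\le\mathbb P(G>x),\qquad x\ge0. \tag{3.3}
$$
*In particular, $\mathbb P(G<0)\le1/2$.*

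*Proof.* We construct a variable $\tilde G\le G$ whose law is symmetric about zero. This is enough, since then
$$
\mathbb P(G<-x)\le\mathbb P(\tilde G<-x)=\mathbb P(\tilde G>x)\le\mathbb P(G>x).
$$
The benefit is linear in the weights, and the contribution of $b'$ is nonnegative by (2.1). So we may discard $b'$. We may also center the desks and, by symmetry of their law, regard them as losses.

*Step 1: the estimator on $m$ scenarios.* For $\mathbf v\in\mathbb R^m$, let $L(\mathbf v):=\sum_{i\le m}b_iv_{[i]}$. Symmetry of the window gives
$$
L(\mathbf v^*)=L(-\mathbf v)=-L(\mathbf v). \tag{3.4}
$$
Deleting scenarios cannot increase the $i$th largest loss. Thus, for $\mathbf y\in\mathbb R^n$ and every set $I$ of $m$ indices,
$$
L_b(\mathbf y)\ge L(\mathbf y_I), \tag{3.5}
$$
with equality when $I$ indexes the $m$ largest coordinates.

This already settles the case of a Gaussian law with constant total: take $\tilde G=\sum_jL(\mathbf X^j_I)$ for any fixed $I$. From now on the law is a symmetric factor law.

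For $\beta\ge0$, put $H_\beta(\mathbf w,\mathbf y):=L(\beta\mathbf w+\mathbf y)-\beta L(\mathbf w)$. We claim that
$$
H_\beta(\mathbf v+\mathbf D,\mathbf y)\ge H_\beta(\mathbf v,\mathbf y),\qquad \mathbf y\in\mathbb R^m, \tag{3.6}
$$
whenever $\mathbf D$ is a valley and both $\mathbf v$ and $\mathbf v+\mathbf D$ are decreasing.

Indeed, $L(\mathbf v+\mathbf D)-L(\mathbf v)=\sum_ib_iD_i$. The map $s\mapsto L(\beta\mathbf v+\mathbf y+s\mathbf D)$ is continuous and piecewise linear. Each of its slopes equals $\sum_i\tilde b_iD_i$ for some permutation $\tilde b$ of $(b_1,\dots,b_m)$. A window and a valley are oppositely ordered. By the rearrangement inequality, every slope is therefore at least $\sum_ib_iD_i$. Integrating over $s\in[0,\beta]$ gives (3.6).

*Step 2: reduction to the two tails.* Number the scenarios so that $W_1>\dots>W_n$. The residual vectors $Y_1,\dots,Y_n$ remain i.i.d. and independent of $\mathbf W$. Put
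$$
\mathbf W^+:=(W_1,\dots,W_m),\qquad \mathbf W^-:=(-W_n,\dots,-W_{n-m+1}),
$$
and let $\mathbf Y^{j,\pm}$ list the residuals of desk $j$ in the same scenarios and the same order. Since $\sum_j\beta_j=1$,
$$
G=\sum_j\big[L_b(\beta_j\mathbf W+\mathbf Y^j)-\beta_jL_b(\mathbf W)\big].
$$
If $\beta_j\ge0$, the $j$th term is at least $H_{\beta_j}(\mathbf W^+,\mathbf Y^{j,+})$ by (3.5).

If $\beta_j<0$, apply (3.5) to the last $m$ scenarios. This gives $L_b(\beta_j\mathbf W+\mathbf Y^j)\ge L(|\beta_j|\mathbf W^-+\mathbf Y^{j,-})$. Together with (3.4), it also gives $L_b(\mathbf W)\ge-L(\mathbf W^-)$. Consequently,
$$
G\ge\sum_{\beta_j\ge0}H_{\beta_j}(\mathbf W^+,\mathbf Y^{j,+})+\sum_{\beta_j<0}H_{|\beta_j|}(\mathbf W^-,\mathbf Y^{j,-}). \tag{3.7}
$$

*Step 3: symmetrization.* Suppose that $n\ge2m+1$, and condition on $W_{m+1},\dots,W_{n-m}$. By (P2) and the evenness of the density, $\mathbf W^+$ and $\mathbf W^-$ are independent samples of the kind treated in Lemma 3.3. Apply the lemma to each of them, independently of each other and of the residuals. This yields vectors $\mathbf V^+$ and $\mathbf V^-$.

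Let $\tilde G$ be the right side of (3.7) with $\mathbf V^\pm$ in place of $\mathbf W^\pm$. By (3.6), $G\ge\tilde G$.

Now replace all the vectors $\mathbf V^\pm$ and $\mathbf Y^{j,\pm}$ by their mirror images. Their joint law is preserved, because the two blocks of scenarios are disjoint and the residual vectors are i.i.d. and symmetric. By (3.4), every term of $\tilde G$ changes sign. Hence $\tilde G$ is symmetric.

If no desk is a hedge, only the upper block occurs in (3.7). The same argument then applies after conditioning on $W_{m+1}$, or with $u=-\infty$ when $m=n$. $\square$

**Remark 3.5** (Strict inequality). For a nonsingular Gaussian law, all desks rank the scenarios in the same order with positive probability. On this event $G=0$. Under the assumptions of Theorem 3.4, inequality (3.3) then gives $\mathbb P(G<0)<1/2$.

## 4. Lower bounds and counterexamples

To produce frequent violations, we split a position into many almost identical desks. The sign of $G$ is then decided by the change of ranks that is easiest to cause. Put
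$$
K_-:=\{i<n:a_i<a_{i+1}\},\qquad K_+:=\{i<n:a_i>a_{i+1}\}.
$$
The estimator is a CRE exactly when $K_-$ is empty.

Let $\xi,\xi',\varepsilon^1,\varepsilon^2,\dots$ be independent standard normal variables. Let $R>0$ be independent of them and take finitely many values. For $t>0$ and $\omega\in[0,1)$, consider $d+2$ desks with losses
$$
\frac{1-\omega}{d}\,R\big(\xi+t(\varepsilon^j-\bar\varepsilon)\big)\quad(j\le d),\qquad \frac\omega2R(\xi+\xi'),\qquad\frac\omega2R(\xi-\xi'), \tag{4.1}
$$
where $\bar\varepsilon:=d^{-1}\sum_{j\le d}\varepsilon^j$. Their total is $R\xi$. The law is elliptical, and it is Gaussian if $R$ is constant.

Number the $n$ scenarios so that the total losses $y_l:=R_l\xi_l$ decrease. With $\min\emptyset:=\infty$, define
$$
\delta_i:=\min_{l\le i<l'}\frac{y_l-y_{l'}}{\sqrt{R_l^2+R_{l'}^2}},\qquad\delta_\pm:=\min_{i\in K_\pm}\delta_i. \tag{4.2}
$$
Let $G'$ be the estimated benefit for the two desks with losses $R(\xi\pm\xi')/2$.

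**Lemma 4.1** (Nearest change of ranks). *Fix the law of $R$. For every $\delta\in(0,\infty]$, the model (4.1) satisfies*
$$
\sup_{t,\omega,d}\mathbb P(G<0)\ \ge\ \mathbb P\big(\delta_-<\min(\delta_+,\delta)\big)+\mathbb P\big(\min(\delta_-,\delta_+)>\delta,\ G'<0\big).
$$

*Proof.* Take $\omega=\exp(-\delta^2/(2t^2))$. Put $y_l':=y_l+tR_l\varepsilon_l$, with new independent standard normal variables $\varepsilon_l$. Let $\Gamma_i(t):=\mathbb E_\varepsilon S_i(\mathbf y')-S_i(\mathbf y)$.

The map $L_a$ is Lipschitz and positively homogeneous. By the law of large numbers and (2.1), as $d\to\infty$,
$$
G\ \longrightarrow\ (1-\omega)\sum_{i<n}(a_i-a_{i+1})\Gamma_i(t)+\omega G'\qquad\text{a.s.} \tag{4.3}
$$
We have $\mathbb E_\varepsilon\sum_{l\le i}y_l'=S_i(\mathbf y)$, and
$$
\max_{l\le i<l'}(y'_{l'}-y'_l)_+\ \le\ S_i(\mathbf y')-\sum_{l\le i}y'_l\ \le\ \sum_{l\le i<l'}(y'_{l'}-y'_l)_+ .
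$$
For $s>0$, the normal tail estimate gives $\mathbb E(t\xi-s)_+=\exp(-(s^2+o(1))/(2t^2))$ as $t\to0$. Hence
$$
\Gamma_i(t)=\exp\Big(-\frac{\delta_i^2+o(1)}{2t^2}\Big).
$$
The two events in the statement are disjoint. On the first, the terms with $i\in K_-$ dominate (4.3) for small $t$. On the second, $\omega G'$ dominates. In both cases the limit in (4.3) is negative for all small $t$. Apply Fatou's lemma as $d\to\infty$, and again as $t\to0$. $\square$

**Theorem 4.2** (Lower bound for $L$-estimators). *Let $g_i:=\xi_{[i]}-\xi_{[i+1]}$ be the spacings of a standard normal sample of size $n$. Then*
$$
\Pi_n(a)\ge\mathbb P\Big(\min_{i\in K_-}g_i<\min_{i\in K_+}g_i\Big). \tag{4.4}
$$
*If $K_-$ and $K_+$ are nonempty and $\max K_-<\min K_+$, the right side is strictly larger than*
$$
\frac{\sum_{i\in K_-}i}{\sum_{i\in K_-\cup K_+}i}. \tag{4.5}
$$

*Proof.* For (4.4), apply Lemma 4.1 with $R=1$ and $\delta=\infty$. In this case $\delta_i=g_i/\sqrt2$.

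Write $\xi_{[i]}=Q(E_{[i]})$, where the $E_i$ are standard exponential and $Q$ is the inverse of $-\log\bar\Phi$. The normal hazard rate is strictly increasing, so $Q$ is strictly concave. With $e_i:=E_{[i]}-E_{[i+1]}$, the secant slopes $g_i/e_i$ are therefore strictly increasing in $i$. It follows that
$$
\min_{K_-}e_i\le\min_{K_+}e_i\quad\Longrightarrow\quad\min_{K_-}g_i<\min_{K_+}g_i .
$$
By (P2), the event on the left has probability (4.5).

To get strictness, take a configuration at which the two minima of the $e_i$ are equal. The inequality on the right holds in a neighborhood of it. This neighborhood contains an open set, of positive probability, on which the inequality on the left fails. $\square$

**Corollary 4.3** (Worst case for historical VaR). *For the estimator $-x_{k:n}$ with $k\ge2$ and $n\ge4k-1$,*
$$
\frac12-\frac1{4k-2}\ <\ \Pi_n(a)\ \le\ \frac12 .
$$

*Proof.* Apply Theorem 3.4 with $m=2k-1$, and Theorem 4.2 with $K_-=\{k-1\}$ and $K_+=\{k\}$. $\square$

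**Example 4.4** (Interpolation can destroy the bound). Give weight $1-\gamma$ to rank $k$ and weight $\gamma$ to rank $k+1$, where $2\le k\le n-2$ and $1/2<\gamma<1$. Then $K_-=\{k-1,k\}$ and $K_+=\{k+1\}$, so
$$
\Pi_n(a)>\frac{2k-1}{3k}\ge\frac12 .
$$
This applies to the interpolated 1% VaR in equation (6.3) of Aichele et al. (2025). Table 1 compares it with related estimators.

| Estimator | Leading weights | Bounds on $\Pi_{250}$ |
|---|---|---|
| Any coherent $L$-estimator | non-increasing | $\Pi=0$ |
| Historical 1% VaR | $(0,0,1)$ | $2/5<\Pi\le1/2$ |
| Range VaR, ranks 3 to 6 | $(0,0,\frac14,\frac14,\frac14,\frac14)$ | $1/4<\Pi\le1/2$ |
| Midpoint 1% VaR | $(0,\,0.50,\,0.50)$ | $1/4<\Pi\le1/2$ |
| Interpolated 1% VaR | $(0,\,0.49,\,0.51)$ | $\Pi>1/2$ |

*Table 1: Worst-case Gaussian violation probabilities for $n=250$, from Theorems 3.4 and 4.2.*

Other weights do much worse. If $a_i$ is proportional to $i$ for $i\le m$ and vanishes afterwards, with $2\le m\le n/2$, then $\Pi_n(a)>(m-1)/(m+1)$.

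Yet this estimator is subadditive in the mean. If the Gaussian desks have standard deviations $\sigma_j$ and their total has standard deviation $\sigma$, then
$$
\mathbb EG=\Big(\sum_j\sigma_j-\sigma\Big)\sum_ia_i\,\mathbb E\xi_{[i]}\ge0 .
$$
Theorem 3.4 is thus not a consequence of subadditivity in the mean. $\square$

These lower bounds count all violations, however small. The laws that approach them have many desks with correlations close to one.

We next show that "Gaussian" cannot be replaced by "elliptical" in Theorem 3.4.

**Theorem 4.5** (Failure for elliptical laws). *There is $\eta>0$ with the following property. For every sufficiently large $k$ and every $n\ge n_0(k)$, some elliptical law gives $\mathbb P(G<0)>1/2+\eta$ for the estimator $-x_{k:n}$. The law can be taken of the form (4.1), with $R$ taking two values.*

*Proof.* Fix $k\ge2$ and $\lambda>0$. Call a scenario *volatile*, with $R=1$, with probability $2\lambda/n$. Otherwise call it *calm*, with $R=r$. Let $P_n$ be the supremum of $\mathbb P(G<0)$ over $r,t,\omega,d$. Here $\delta_-=\delta_{k-1}$ and $\delta_+=\delta_k$.

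Let $N_0,N_1,N_2$ count the volatile scenarios with $\xi>0$, $\xi+\xi'>0$ and $\xi-\xi'>0$, respectively. Let $\nu$ be the smallest of the numbers $|\xi_l|$ and $|\xi_l-\xi_{l'}|/\sqrt2$, taken over distinct volatile scenarios.

Keep the normal variables and the scenario types fixed, and let $r\to0$. Eventually the $N_0$ volatile positive losses rank first, the calm losses next, and the remaining volatile losses last. Every ratio in (4.2) that involves a volatile scenario has a limit of at least $\nu$. On $\{\nu>\delta\}$ we consider two situations.

(a) Suppose that $N_0\ge k$ and $N_1,N_2<k$. Every ratio defining $\delta_\pm$ involves a volatile scenario, so $\min(\delta_-,\delta_+)>\delta$ for small $r$. The $k$th largest total loss has a positive limit. The $k$th largest losses of the two desks defining $G'$ have nonpositive limits. Hence $G'<0$ for small $r$.

(b) Suppose that $h:=k-N_0\ge2$ and that there are more than $k$ calm scenarios. Let $g_i$ be the spacings of the calm values of $\xi$. If $g_{h-1}<\min(g_h,\sqrt2\,\delta)$, then $\delta_-<\min(\delta_+,\delta)$ for small $r$.

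Given the volatile scenarios, Theorem 4.2 shows that $g_{h-1}<g_h$ with probability at least $(h-1)/(2h-1)$. Moreover, $g_{h-1}\to0$ in probability as $n\to\infty$, because $h\le k$ and the derivative of $Q$ vanishes at infinity.

As $n\to\infty$, the number of volatile scenarios converges in total variation to a Poisson variable with mean $2\lambda$. Apply Lemma 4.1 and let $r\to0$, then $n\to\infty$, and finally $\delta\to0$. We obtain
$$
\liminf_{n\to\infty}P_n\ \ge\ \mathbb E\Big[\frac{h-1}{2h-1}\mathbf 1_{\{h\ge2\}}\Big]+\mathbb P(N_0\ge k,\ N_1<k,\ N_2<k), \tag{4.6}
$$
where the counts now refer to the Poisson limit. Each of them has mean and variance $\lambda$. Since $\mathbb P(\xi>0,\ \xi\pm\xi'>0)=3/8$, the correlation of $N_0$ with either other count is $3/4$.

Take $\lambda=k-c\sqrt k$ with $c>0$, and let $k\to\infty$. The standardized counts converge to standard normal variables $\zeta_0,\zeta_1,\zeta_2$, which are jointly Gaussian with the same correlations. The first term of (4.6) tends to $\Phi(c)/2$. The second tends to
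$$
\mathbb P(\zeta_0>c,\ \zeta_1<c,\ \zeta_2<c)\ \ge\ \bar\Phi(c)-2\,\mathbb P(\zeta_0+\zeta_1>2c)=\bar\Phi(c)-2\bar\Phi\big(c\sqrt{8/7}\big).
$$
The limit of the right side of (4.6) is therefore at least
$$
\tfrac12+\tfrac12\bar\Phi(c)-2\bar\Phi\big(c\sqrt{8/7}\big).
$$
This exceeds $1/2$ when $c$ is large. Fix such a $c$, and let $\eta$ be half of the excess. $\square$

## 5. Violations in large samples

We return to Gaussian data and ask how much true diversification makes violations rare. Let $\sigma_j$ be the standard deviation of desk $j$, and let $\sigma$ be that of the total. The number
$$
\Delta:=1-\frac{\sigma}{\sigma_1+\dots+\sigma_d}
$$
is the relative diversification benefit of the true VaR of the centered positions.

The individual estimation errors have order $n^{-1/2}$. They largely cancel in $G$ when $\Delta$ is small, which leads to a smaller critical order.

**Theorem 5.1** (Critical diversification benefit). *Fix $\alpha\in(0,1/2)$ and put $z:=\Phi^{-1}(1-\alpha)$. Consider historical VaR at level $\alpha$ for i.i.d. scenarios with a nonsingular Gaussian law.*

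1. *There is a constant $C$, depending only on $\alpha$, such that for every $n$, every $d$ and every such law,*
$$
\mathbb P(G<0)\le C\,n^{-1/2}\Delta^{-3/4}.
$$
2. *If $d=2$, $\sigma_1=\sigma_2$ and $n^{2/3}\Delta\to\tau\in(0,\infty)$, then*
$$
\mathbb P(G<0)\to\Phi\big(-\pi^{1/4}z\sqrt{\phi(z)}\;\tau^{3/4}\big).
$$

*In particular, the supremum of the violation probability over two desks with equal variances tends to $1/2$.*

*Proof.* Constants depend only on $\alpha$. Let $q$ be the $k$th largest of $n$ independent standard normal variables, and let $N$ count those above $z$. We need the following version of the Bahadur representation (cf. Duttweiler, 1973):
$$
\mathbb E\Big|q-z-\frac{N-n\alpha}{n\phi(z)}\Big|\le Cn^{-3/4}. \tag{5.1}
$$

To verify it, note that $U:=\bar\Phi(q)$ has the Beta$(k,n+1-k)$ law. Thus $\mathbb E(U-\alpha)^2\le C/n$, and $\mathbb P(|U-\alpha|>\alpha/2)$ is exponentially small. Since $\mathbb Eq^2\le n$, Taylor's formula gives
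$$
\mathbb E\big|q-z+(U-\alpha)/\phi(z)\big|\le C/n .
$$
Given $U>\alpha$, the count $N$ is binomial with parameters $k-1$ and $\alpha/U$. Given $U<\alpha$, the count $N-k$ is binomial with parameters $n-k$ and $(\alpha-U)/(1-U)$. In both cases,
$$
\mathbb E[N/n-\alpha\mid U]=-(U-\alpha)+O\big((U-\alpha)^2+1/n\big),\qquad \operatorname{Var}(N/n\mid U)\le C|U-\alpha|/n .
$$
These estimates imply (5.1).

Next, consider two standard normal variables with correlation $\cos\theta$, where $\theta\in[0,\pi]$. The derivative of their joint distribution function with respect to the correlation is their joint density (Plackett, 1954). Hence exactly one of them exceeds $z$ with probability
$$
p(\theta)=\frac1\pi\int_0^\theta e^{-z^2/(1+\cos s)}\,ds\le\frac\theta\pi . \tag{5.2}
$$

Normalize so that $\sum_j\sigma_j=1$. Let $q_j$ and $q_0$ be the estimates for the standardized desk $j$ and the standardized total. Let $\cos\theta_j$ be the correlation of desk $j$ with the total. Since $\sum_j\sigma_j\cos\theta_j=\sigma$,
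$$
G=\Delta q_0+\sum_j\sigma_j(q_j-q_0),\qquad\Delta=\sum_j\sigma_j(1-\cos\theta_j). \tag{5.3}
$$

*Part 1.* We may assume that $n\Delta^{3/2}\ge1$, since otherwise the bound is trivial. By (5.1) and (5.2),
$$
\mathbb E|q_j-q_0|\le C\big(\theta_j^{1/2}n^{-1/2}+n^{-3/4}\big).
$$
The inequality $1-\cos\theta\ge2\theta^2/\pi^2$ and Jensen's inequality give $\sum_j\sigma_j\theta_j^{1/2}\le C\Delta^{1/4}$. Our assumption gives $n^{-3/4}\le n^{-1/2}\Delta^{1/4}$. By (5.3) and Markov's inequality,
$$
\mathbb P(G<0)\le\mathbb P(q_0<z/2)+\frac{2}{z\Delta}\sum_j\sigma_j\mathbb E|q_j-q_0|\le Cn^{-1/2}\Delta^{-3/4}.
$$

*Part 2.* Here $\theta_1=\theta_2=\theta\sim\sqrt{2\Delta}$, and the two desks have correlation $\cos2\theta$. Let $J_1,J_2,J_0$ indicate that the standardized losses of the two desks and of the total exceed $z$. The variable $(J_1+J_2)/2-J_0$ is bounded and centered. By (5.2), its variance is
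$$
p(\theta)-\tfrac14p(2\theta)\sim\phi(z)\sqrt{\Delta/\pi}.
$$
Since $n\sqrt\Delta\to\infty$, the Lindeberg theorem applies to its sum over the scenarios. The remainders in (5.1) are $o_{\mathbb P}(n^{-2/3})$. Thus (5.3) shows that $n^{2/3}G$ converges to the normal law with mean $\tau z$ and variance $\sqrt{\tau/\pi}/\phi(z)$. This proves part 2.

For the last assertion, let $\tau\to0$ in part 2. The matching upper bound follows from Theorem 3.4, because neither desk is a hedge and $2k-1\le n$ for large $n$. $\square$

## 6. Concluding remarks

Non-increasing weights make an $L$-estimator subadditive on every sample. A tail window of length less than $n/2$ makes it subadditive with probability at least one half under every Gaussian law. This is the finite-sample counterpart of the Gaussian subadditivity of VaR, and it is close to the best possible one. For historical VaR with $k\ge3$, Gaussian data alone can produce violation frequencies above 40%.

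Several questions remain open. We have determined the worst-case probability for historical VaR only to within $1/(4k-2)$. When hedges are present, Theorem 3.4 does not cover $2k-1<n<4k-1$. Interpolation between ranks $k\ge2$ and $k+1$ with $0<\gamma<1/2$ is also undecided. Finally, the excess over $1/2$ obtained in Theorem 4.5 is small, and we do not know whether the bound holds for Student's $t$ laws.

## References

Aichele, M., Cialenco, I., Jelito, D., Pitera, M., 2025. Coherent estimation of risk measures. arXiv:2510.05809. Numbering refers to the revised version.

Aichele, M., Cialenco, I., Jelito, D., Pitera, M., 2026. Expected shortfall estimation and capital coverage under overlapping scenarios. arXiv:2610.41624.

Artzner, P., Delbaen, F., Eber, J.-M., Heath, D., 1999. Coherent measures of risk. *Mathematical Finance* 9, 203–228.

Bahadur, R.R., 1966. A note on quantiles in large samples. *Annals of Mathematical Statistics* 37, 577–580.

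Barlow, R.E., Proschan, F., 1966. Inequalities for linear combinations of order statistics from restricted families. *Annals of Mathematical Statistics* 37, 1574–1592.

Chen, Y., Lin, L., Wang, R., 2026. Universal Value-at-Risk superadditivity. arXiv:2606.22884.

Cont, R., Deguest, R., Scandolo, G., 2010. Robustness and sensitivity analysis of risk measurement procedures. *Quantitative Finance* 10, 593–606.

Daníelsson, J., Jorgensen, B.N., Samorodnitsky, G., Sarma, M., de Vries, C.G., 2013. Fat tails, VaR and subadditivity. *Journal of Econometrics* 172, 283–291.

David, H.A., Nagaraja, H.N., 2003. *Order Statistics*, 3rd ed. Wiley.

Duttweiler, D.L., 1973. The mean-square error of Bahadur's order-statistic approximation. *Annals of Statistics* 1, 446–453.

Efron, B., 1965. Increasing properties of Pólya frequency functions. *Annals of Mathematical Statistics* 36, 272–279.

Embrechts, P., McNeil, A.J., Straumann, D., 2002. Correlation and dependence in risk management: properties and pitfalls. In: *Risk Management: Value at Risk and Beyond*. Cambridge University Press, 176–223.

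Gach, F., Hochgerner, S., 2026. On the asymptotic shape of quantile surfaces. arXiv:2609.31345.

Gaivoronski, A.A., Pflug, G., 2005. Value-at-risk in portfolio optimization: properties and computational approach. *Journal of Risk* 7(2), 1–31.

Kania, T., 2026. Coherent risk from finite models. arXiv:2602.00784.

Kim, J., Pollard, D., 1990. Cube root asymptotics. *Annals of Statistics* 18, 191–219.

Plackett, R.L., 1954. A reduction formula for normal multivariate integrals. *Biometrika* 41, 351–360.

Prékopa, A., 1973. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum (Szeged)* 34, 335–343.

van Zwet, W.R., 1964. *Convex Transformations of Random Variables*. Mathematisch Centrum, Amsterdam.
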